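# Polynomial-Time Learning of Deterministic Stochastic Petri Nets with Bounded Order and Separated Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-time Markov chain (CTMC) of a stochastic Petri net may have exponentially or infinitely many states. We show that its trace distribution can be learned from passively observed timed traces at a cost independent of the number of states. The places, the markings and the identities of the transitions are all hidden. We make three assumptions: no reachable marking enables two transitions with the same label; each transition consumes at most $d$ tokens; and equally labeled transitions with different effects have rates more than a factor $e^{\Delta}$ apart. For fixed $d$, the time is polynomial in the alphabet size, $1/\Delta$, the logarithm of the range of rates, the mean trace length and the inverse error. The third assumption holds with high probability after a small random perturbation of the rates. The algorithm also identifies the language of the net in the limit, and a confidence bound on its error can be computed at any stage. Under the noisy XOR conjecture, the exponent $O(d)$ is optimal up to a constant factor.

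## 1. Introduction

The CTMCs used in performance and reliability analysis are seldom written state by state. They are compiled from queueing networks, Petri nets or synchronizing modules, and a short description yields an enormous chain. Sen, Viswanathan and Agha [20] proposed to verify a deployed system by learning its CTMC from timed executions in which states are not visible. They gave a state-merging algorithm for deterministic edge-labeled chains and studied its convergence in the limit. They left two difficulties open: the method may not scale to large chains, and there is no measure of confidence for a model learned from few samples.

The available finite-sample guarantees depend on the size of the chain. Probabilistic deterministic automata with distinguishable states are learnable in time polynomial in the number of states [19, 5]. Without such a condition the problem is as hard as learning noisy parities [12]. Conditional queries remove this obstacle, at a cost polynomial in the rank of the distribution [11, 15], which can be exponential in the size of a net. For model checking, Mao et al. [16] prove convergence for finite models, and Bazille et al. [3] give confidence bounds when states are observed. Petri net synthesis [2] fits a net to a given language or transition system, and Esparza et al. [7] learn untimed workflow nets with a teacher. We know of no polynomial-time guarantee for passively learning nets in which both the markings and the transitions behind the labels are hidden.

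This paper gives such a guarantee in the sampling model of [20]. The net must be *deterministic*, as the chains of [20] are. It must have bounded *order*, which is the largest number of tokens consumed by a transition. Finally, its rates must be *separated*: transitions that share a label but act differently must run at noticeably different speeds. Separation concerns the transitions of the net, so exponentially many markings may still look alike. Under these assumptions we prove:

- The trace distribution is learnable in polynomial time (Theorem 7).
- After polynomially many changes of hypothesis, the learned chain has exactly the language of the net, with nearly correct rates, at all lengths (Theorem 8).
- At any stage, fresh holding times give a confidence bound that covers all properties of traces at once (Theorem 9).

Random perturbation of the rates gives separation for every deterministic net, however its structure was chosen. In particular, networks of deterministic automata with perturbed rates are learnable in polynomial time if each label synchronizes a bounded number of them (Corollary 10). Time stamps are essential. If pseudorandom functions exist, some nets covered by Theorem 7 cannot be learned efficiently from their untimed traces.

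The algorithm has to break a circle. If we knew which transitions had fired, each guard would be a low-degree polynomial in their counts. If we knew the guards, we could tell which transition fires next. An approximate solution is dangerous, because one misidentified firing corrupts the rest of a trace. We therefore keep, for each state and label, a list of candidate rates that always contains the true one up to rounding. Rates are crossed off by exact linear algebra. The main technical step converts noisy holding times, which may all come from different states, into linear constraints that are exactly correct.

Several ideas are borrowed. Linear algebra on firing counts is standard in net synthesis [2], and learning by taking spans follows [10]. Rivest and Sloan [18] learn a circuit gate by gate, abstaining to avoid accumulating errors, but their teacher supplies the gate values. Kocher [13] recovers a secret step by step from timing when the program is known. Our statistical routine uses Forster's rescaling [8, 6] and the strategy of repeatedly labeling and removing well-conditioned points [4, 6].

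Section 2 defines the models, Section 3 gives the algorithm, and Section 4 proves it correct. Section 5 contains examples and the lower bound, and Section 6 concludes.

## 2. Preliminaries

We use the model of [20], allowing countably many states and omitting state labels.

**Definition 1.** An *edge-labeled CTMC* is a tuple $\mathcal M=(S,\Sigma,s_0,\delta,\rho)$. Here $S$ is a countable set of states, $\Sigma$ is a finite alphabet, $s_0$ is the initial state, and $\delta:S\times\Sigma\to S$ is a partial transition function. The rate $\rho(s,a)\ge0$ is positive exactly when $\delta(s,a)$ is defined. We write $E(s)=\sum_a\rho(s,a)$.

**Definition 2.** A *labeled stochastic Petri net* has finitely many places, an initial marking $m_0$ and a finite set $T$ of transitions. A marking assigns a nonnegative integer to each place. Each transition $t$ has nonnegative integer vectors $\mathrm{pre}_t$ and $\mathrm{post}_t$, a label $\mathrm{lab}(t)\in\Sigma$, and a constant rate $\lambda_t>0$. It is *enabled* at $m$ if $m\ge\mathrm{pre}_t$. Firing it adds its *effect* $c_t=\mathrm{post}_t-\mathrm{pre}_t$ to the marking. The net

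- is *deterministic* if no reachable marking enables two transitions with the same label;
- has *order at most $d$* if the entries of each $\mathrm{pre}_t$ sum to at most $d$;
- is *$\Delta$-separated* if $\mathrm{lab}(t)=\mathrm{lab}(t')$ and $|\ln\lambda_t-\ln\lambda_{t'}|\le\Delta$ together imply $c_t=c_{t'}$.

A deterministic net defines an edge-labeled CTMC on its reachable markings. If $t$ is enabled at $m$ and has label $a$, then $\rho(m,a)=\lambda_t$ and $\delta(m,a)=m+c_t$. Every finite edge-labeled CTMC arises from a net of order 1.

**Traces and Distance.** A *step* from $s$ is a pair $(a,\tau)$ of a label and a holding time, drawn with density $\rho(s,a)e^{-E(s)\tau}$. If $E(s)=0$, the step is *idle*: it has no label, has $\tau=\infty$ and leaves the state unchanged. Thus deadlock is visible.

As in [20], executions are stopped with probability $p\in(0,1)$ before each step. A *trace* consists of the first $K$ steps, where $K$ is independent of the execution and $\Pr[K=n]=p(1-p)^n$. We write $\mathrm{dist}_p(\mathcal M,\mathcal M')$ for the total variation distance between two trace distributions.

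For any property of the first $H$ steps, the probabilities in the two chains differ by at most $\mathrm{dist}_p/(1-p)^H$. When $p=1/(H+1)$, this is at most $e\cdot\mathrm{dist}_p$.

We use McDiarmid's inequality [17]. If a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-2t^2/\sum_i c_i^2)$. For sums this is Hoeffding's inequality.

## 3. Learning Stochastic Petri Nets

### 3.1. Generating Samples

Throughout Sections 3 and 4, the target $\mathcal M$ is the chain of a deterministic, $\Delta$-separated net of order at most $d$ with rates in $[1,\Lambda]$. The lower bound 1 fixes the unit of time. We take $d\ge1$, $0<\Delta\le1$ and $\Lambda\ge3$.

The learner knows $\Sigma,d,\Delta,\Lambda$ and $p$, and receives independent traces of $\mathcal M$. It also has a confidence parameter $\alpha\in(0,1)$ and a resolution $0<\eta\le\Delta/40$. It needs no bound on the number of places, transitions or tokens. Time stamps are used only in comparisons with exponential random variables, which we count as unit-cost operations.

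### 3.2. Definitions

The learner names a firing by its label and approximate rate. The set of *tags* is

$$\Gamma=\Sigma\times\{0,1,\dots,\lfloor4\ln\Lambda/\Delta\rfloor+1\}.$$

The tag $(a,j)$ *fits* $t$ if $\mathrm{lab}(t)=a$ and $|\ln\lambda_t-j\Delta/4|\le\Delta/2$. Take a firing sequence from $m_0$, replace each firing by any tag that fits it, and count the tags. A vector $x\in\mathbb N^\Gamma$ obtained in this way is *valid*.

Let $\phi(x)\in\mathbb Z^D$ list all monomials in $x$ of degree at most $d$, including the constant 1. Then

$$D=\binom{|\Gamma|+d}{d}\le\left(\frac{7|\Sigma|\ln\Lambda}{\Delta}\right)^d.$$

**Lemma 1.** *A valid $x$ determines the marking $m(x)$ reached by the firing sequence. For each transition $t$ there is a vector $g_t$ such that, for every valid $x$, we have $\langle g_t,\phi(x)\rangle\ne0$ if and only if $t$ is enabled at $m(x)$.*

**Proof.** By separation, all transitions fitted by a tag $\gamma$ have the same effect $c_\gamma$. Put $c_\gamma=0$ if there are none. The marking reached is $m(x)=m_0+\sum_\gamma x_\gamma c_\gamma$, which is affine in $x$. Let $g_t$ be the coefficient vector of

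$$\prod_{\text{places }q}\ \prod_{i=0}^{\mathrm{pre}_t(q)-1}\bigl(m(x)(q)-i\bigr).$$

This polynomial has degree at most $d$. At a valid $x$ the marking consists of nonnegative integers, so the product vanishes exactly when some place has too few tokens. ∎

For valid $x$, write $\rho(x,a)$ and $E(x)$ for the true rates at $m(x)$. Let

$$V=\{e^{i\eta}:0\le i\le\lceil\ln\Lambda/\eta\rceil\},$$

and let $v_t$ be the least element of $V$ that is at least $\lambda_t$.

**Definition 3.** A *table* $W$ assigns a subspace $W_{a,v}\subseteq\mathbb Q^D$ to each $(a,v)\in\Sigma\times V$. It is *sound* if $g_t$ is orthogonal to $W_{\mathrm{lab}(t),v_t}$ for every $t$. Its *list* at $(x,a)$ is

$$L(x,a)=\{v\in V:\phi(x)\notin W_{a,v}\}.$$

The *hypothesis* $\mathcal M_W$ is an edge-labeled CTMC with states $\mathbb N^\Gamma\cup\{\bot\}$ and initial state $0$. The state $\bot$ has no edges. A state $x$ has an $a$-edge if $L(x,a)$ is nonempty, and its rate is $\hat\rho(x,a)=\max L(x,a)$. If $\max L(x,a)>e^{\Delta/4}\min L(x,a)$, the edge leads to $\bot$. Otherwise it increments the coordinate of the tag $(a,\lfloor4\ln\hat\rho(x,a)/\Delta\rfloor)$.

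Put $\hat\rho(x,a)=0$ for an empty list, and $\hat E(x)=\sum_a\hat\rho(x,a)$. Entering $\bot$ means that the hypothesis has lost track of the marking. The next lemma shows that a sound hypothesis never loses track without noticing.

**Lemma 2.** *Let $W$ be sound, let $x$ be valid, and let a transition $t$ with label $a$ be enabled at $m(x)$. Then $v_t\in L(x,a)$, so $\hat\rho(x,a)\ge\rho(x,a)$. The $a$-edge from $x$ leads either to $\bot$ or to a valid $x'$ with $m(x')=m(x)+c_t$.*

**Proof.** The vector $g_t$ is orthogonal to $W_{a,v_t}$ but not to $\phi(x)$, so $v_t\in L(x,a)$. Suppose the edge avoids $\bot$ and increments $(a,j)$. Then $\ln\lambda_t$ and $j\Delta/4$ both lie in

$$[\ln\hat\rho(x,a)-\Delta/4-\eta,\ \ln\hat\rho(x,a)].$$

This interval is shorter than $\Delta/2$, so the tag fits $t$. ∎

Feed the labels of a target execution to $\mathcal M_W$, and let $X_n$ be the state after $n$ steps. Once this state is $\bot$, it stays $\bot$. A missing edge is also treated as leading to $\bot$, although for a sound table this case does not arise. For a trace with $K$ steps, put $X=X_{K-1}$ and let $(A,\tau)$ be the last step. Put $X=\bot$ if $K=0$.

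For a sound table and a valid $x$,

$$\Pr[X=x]=p\sum_{n\ge0}(1-p)^{n+1}\Pr[X_n=x].\tag{1}$$

Given $X=x$, the pair $(A,\tau)$ is a step of the target from $m(x)$.

### 3.3. Learning Algorithm

The algorithm in Figure 1 starts with zero subspaces, so every rate is on every list. It repeatedly tries to enlarge a subspace.

> **algorithm** *learnNet*
>
> Set all $W_{a,v}\leftarrow\{0\}$ and $N\leftarrow32$. For rounds $r=1,2,\dots$:
>
> 1. Set $\beta\leftarrow\alpha/(4r^2|\Sigma||V|)$, $\ \ell\leftarrow\lceil\ln(16N/\beta)\rceil$ and $b\leftarrow\lceil800D^3\ell N^{4/5}/\eta\rceil$.
> 2. Draw $N$ fresh traces.
> 3. Call *refute*$(a,v)$ for each $(a,v)$, stopping at the first call that changes $W$.
> 4. If $W$ did not change, announce $\mathcal M_W$ and set $N\leftarrow32N$.

*Figure 1. The learning algorithm.*

To test $(a,v)$, we *race* the last step of each trace against a simulated clock $\tau'$ that is exponential with rate $v$. If $X=\bot$ or $v\notin L(X,a)$, the trace is discarded. Otherwise:

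- if $\tau'<\tau$, it yields the example $(\phi(X),0)$;
- if $\tau<\tau'$ and $A=a$, it yields the example $(\phi(X),1)$;
- in the remaining case it is discarded.

Suppose the table is sound, $X=x$ and $v\in L(x,a)$. The probability $\kappa$ of obtaining an example, and the conditional mean $u$ of its bit, are

$$\kappa(x,a,v)=\frac{\rho(x,a)+v}{E(x)+v},\qquad u=\frac{\rho(x,a)}{\rho(x,a)+v}.\tag{2}$$

The competing labels have no influence on $u$, and $u=1/2$ exactly when $v$ is the true rate.

We divide any indexed family of nonzero vectors into *layers*. The first layer is a maximal linearly independent subfamily. The second is a maximal linearly independent subfamily of the rest, and so on. Each layer has at most $D$ members, and its span contains all later layers.

> **algorithm** *refute*$(a,v)$
>
> 1. Race the $N$ traces to obtain examples $(\phi_i,y_i)$.
> 2. Call *denoise* to obtain estimates $\hat u_i$ of the means of the bits.
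> 3. Let $F=\{i:|\hat u_i-1/2|>\eta/2\}$.
> 4. If $|F|>bD$, divide $F$ into layers and add the span of layer $b+1$ to $W_{a,v}$.

*Figure 2. Crossing a rate off the lists.*

Condition on which traces yield examples and on their states $X$. For a sound table, the bits $y_i$ are then independent, with means $u_i$ given by (2). They have the following property.

**(∗)** For each $i$ with $u_i>0$, some linear functional is nonzero at $\phi_i$ and zero at every $\phi_j$ with $u_j\ne u_i$.

Indeed, take $g_t$ for the $a$-labeled transition $t$ enabled in example $i$. By determinism, every example in which $t$ is enabled has mean $u_i$.

Property (∗) gives no lower bound on the nonzero value. To use it in the presence of noise, we reweight the examples so that none dominates in any direction. The following lemma is a form of Forster's rescaling [8, 6]. We include a proof for completeness.

**Lemma 3.** *Let the integer vectors $(\phi_i)_{i\in I}$ be a disjoint union of $k$ bases of a nonzero subspace $U$. In polynomial time one can compute weights $w_i>0$ such that, for all $g$ and all $i\in I$,*

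$$w_i\langle g,\phi_i\rangle^2\le\frac4k\sum_{j\in I}w_j\langle g,\phi_j\rangle^2.$$

**Proof.** Keep $\dim U$ coordinates on which the projection of $U$ is injective. The vectors remain integral, and $G=\sum_iw_i\phi_i\phi_i^\top$ is positive definite. By the Cauchy–Schwarz inequality, it suffices to make $h_i=w_i\phi_i^\top G^{-1}\phi_i\le4/k$ for all $i$.

Start with unit weights. While some $h_i>4/k$, halve that $w_i$. Consider the potential

$$\Psi=\ln\det G-\frac1k\sum_i\ln w_i.$$

For each of the $k$ bases $B$, integrality and the Cauchy–Binet formula give $\det G\ge\prod_{i\in B}w_i$. Averaging logarithms shows that $\Psi\ge0$.

A halving multiplies $\det G$ by $1-h_i/2$, so it changes $\Psi$ by at most $(-2+\ln2)/k<-1/k$. The initial potential is polynomial in the input length. Hence so are the number of halvings and the bit lengths of the weights. ∎

> **algorithm** *denoise*
>
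> Set $\theta\leftarrow N^{-1/5}$, $k\leftarrow64D\ell N^{4/5}$ and all $\hat u_i\leftarrow0$. While at least $D^2k$ examples remain:
>
> 1. Divide the remaining examples into layers. Let $I$ be the union of $k$ layers with the same span, and compute the weights of Lemma 3.
> 2. *Open* each $i\in I$ independently with probability $\theta$. Only the bits of opened examples are read.
> 3. For $g$ not vanishing on all of $I$, put
> $$\mu_i(g)=\frac{w_i\langle g,\phi_i\rangle^2}{\sum_{j\in I}w_j\langle g,\phi_j\rangle^2},\qquad R(g)=\frac1\theta\sum_{i\text{ opened}}y_i\mu_i(g).$$
> Find $g$ that maximizes $R$ to within $\theta$.
> 4. Let $J=\{i\in I:\mu_i(g)\ge1/(2Dk)\}$. Set $\hat u_i\leftarrow R(g)$ for $i\in J$.
> 5. Remove $J$ and all opened examples.

*Figure 3. Estimating the mean of almost every bit.*

Step 1 is possible because the first $Dk$ layers are nonempty and their nested spans have at most $D$ different dimensions. Call an estimate *accurate* if $|\hat u_i-u_i|\le\eta/4$.

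**Proposition 4.** *Suppose there are at most $N$ examples, their bits are independent, and (∗) holds. With probability at least $1-\beta$, all but at most $b$ of the estimates are accurate.*

**Proof.** In each iteration $|I|\le Dk$, the $\mu_i(g)$ sum to 1, and each is at most $4/k$. Indices outside $J$ contribute at most $1/2$ to the sum, so $|J|\ge k/8$. There are therefore at most $8N/k$ iterations.

Fix an iteration and condition on the earlier ones. The remaining bits have never been read, so they are still independent with means $u_i$. In the coordinates of Lemma 3, let $z_i=\sqrt{w_i}\,G^{-1/2}\phi_i$. Then $\sum_{i\in I}z_iz_i^\top$ is the identity and $|z_i|^2\le4/k$. Put

$$M=\sum_{i\in I}u_iz_iz_i^\top,\qquad\hat M=\frac1\theta\sum_{i\text{ opened}}y_iz_iz_i^\top.$$

We have $\mathbb E\hat M=M$. The examples contribute independent terms to $\hat M$, and each term is either zero or a fixed matrix of Frobenius norm at most $4/(k\theta)$. With $\nu^2=16D/(k\theta^2)$, this gives $\mathbb E\|\hat M-M\|_F\le\nu$. By McDiarmid's inequality, except with probability $e^{-\ell}$,

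$$\|\hat M-M\|_F\le2\nu\sqrt\ell=\theta.$$

Except with probability $e^{-2\theta^2Dk}\le e^{-\ell}$, at most $2\theta Dk$ examples are opened. Both bounds hold in all iterations with probability at least $1-16Ne^{-\ell}\ge1-\beta$. Assume that they do.

The numbers $\sum_i u_i\mu_i(g)$ and $R(g)$ are the Rayleigh quotients of $M$ and $\hat M$ at $G^{1/2}g$. Let $u^*=\max_{i\in I}u_i$. The first quotient is always at most $u^*$. If $u^*>0$, the functional in (∗) attains this value. Hence the largest eigenvalue of $M$ is exactly $u^*$, and the vector chosen in step 3 satisfies

$$|R(g)-u^*|\le2\theta,\qquad\sum_{i\in I}\mu_i(g)(u^*-u_i)\le3\theta.\tag{3}$$

Write $\zeta=\eta/4$. If $\theta>\zeta/4$, then $b>N$ and there is nothing to prove. Otherwise, an inaccurate index in $J$ has $u^*-u_i>\zeta/2$. It contributes more than $\zeta/(4Dk)$ to the sum in (3), whose terms are nonnegative. So $J$ contains at most $12\theta Dk/\zeta$ inaccurate indices.

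Count all opened examples, and all examples left at the end, as inaccurate too. The total is at most

$$\frac{8N}{k}\cdot\frac{14\theta Dk}{\zeta}+D^2k\le\frac{176D^3\ell N^{4/5}}{\zeta}\le b.\qquad∎$$

### 3.4. Complexity

Every example used by *refute*$(a,v)$ lies outside $W_{a,v}$, so each update increases a dimension. The table therefore changes at most

$$Q=|\Sigma||V|D$$

times. The announcement with batch size $N$ occurs by round $Q+\log_{32}N$, after at most $(Q+2)N$ traces.

Each round takes time polynomial in $Q$, $N$, $\ell$ and the lengths of the traces read so far. Subspaces are stored as bases of example vectors. Step 3 of *denoise* maximizes a ratio of rational quadratic forms with values in $[0,1/\theta]$. This is done by bisection, using exact symmetric elimination to test positive semidefiniteness and to produce a witness when the test fails.

The rates and successors of any state of $\mathcal M_W$ are computed by subspace membership tests. Thus the hypothesis can be simulated, and its trace densities evaluated, in polynomial time.

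## 4. Learning in Polynomial Time and in the Limit

The algorithm could err in two ways. It could cross off a true rate, which would destroy soundness. It could also retain a false one. For valid $x$, call $v$ *stray* at $(x,a)$ if

$$v\in L(x,a)\quad\text{and}\quad|\rho(x,a)-v|>2\eta\,(\rho(x,a)+v).$$

By (2), the inequality says that $|u-1/2|>\eta$. If $a$ is disabled, every listed rate is stray. A listed rate that is not stray is within a factor $(1+2\eta)/(1-2\eta)\le e^{5\eta}$ of the true rate. Define

$$s(x)=\sum_{(a,v):\ v\text{ stray at }(x,a)}\kappa(x,a,v),\qquad s(\bot)=0.$$

**Lemma 5.** *With probability at least $1-\alpha$, the table is sound at all times, and every announced hypothesis satisfies $\mathbb E\,s(X)\le3Qb/N$, with the values of $b$ and $N$ from its round.*

**Proof.** Consider a round that starts with a sound table, and fix $(a,v)$. Let $s_{a,v}$ be the probability that a trace yields an example at which $v$ is stray. Then $\sum_{a,v}s_{a,v}=\mathbb E\,s(X)$. With probability at least $1-2\beta$, both of the following hold:

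- at most $b$ estimates are inaccurate, by Proposition 4;
- at least $Ns_{a,v}-b$ stray examples occur, by Hoeffding's inequality and $b\ge\sqrt{N\ell/2}$.

Summed over all pairs and rounds, the failure probability is at most $\sum_r\alpha/(2r^2)<\alpha$. Assume that no failure occurs.

*Case 1: the table changes.* Let $t$ have label $a$ and $v_t=v$. At any example where $t$ is enabled,

$$|u-1/2|=\tfrac12\tanh\bigl(\tfrac12\ln(v/\lambda_t)\bigr)\le\eta/4.$$

Such an example belongs to $F$ only if its estimate is inaccurate. Since $|F|>bD$, the first $b+1$ layers of $F$ are nonempty, and one of them has no inaccurate estimate. By Lemma 1, $g_t$ is orthogonal to that layer. Its span contains layer $b+1$, so the update preserves soundness.

*Case 2: the hypothesis is announced.* Every stray example with an accurate estimate belongs to $F$, and $|F|\le bD$. Hence $Ns_{a,v}\le bD+2b\le3bD$. Sum this over $(a,v)$. ∎

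Next we bound the distance between the chains. For valid $x$, with the convention $0/0=0$, put

$$\mathrm{err}(x)=\sum_{a:\ \text{the }a\text{-edge leads to }\bot}\frac{\rho(x,a)}{E(x)}\;+\;2\,\frac{\hat E(x)-E(x)}{\hat E(x)+E(x)}.$$

Put $\mathrm{err}(\bot)=0$.

**Lemma 6.** *For a sound table,*

$$p\cdot\mathrm{dist}_p(\mathcal M,\mathcal M_W)\le\mathbb E\,\mathrm{err}(X)\le4\eta+3\,\mathbb E\,s(X).$$

**Proof.** Run both chains with the same $K$, coupling their steps maximally until the steps differ or the hypothesis enters $\bot$. Until then, Lemma 2 shows that their states are $m(x)$ and $x$ for a valid $x$, and that $\hat\rho\ge\rho$.

Suppose $E>0$ at $x$. Both step densities are at least $\rho(x,a)e^{-\hat E\tau}$, which has total mass $E/\hat E$. So the steps differ with probability at most

$$1-E/\hat E\le2(\hat E-E)/(\hat E+E).$$

The final bound is also valid when $E=0$: it equals 2 if $\hat E>0$, and otherwise both steps are idle.

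Step $n+1$ is therefore taken, and is the first to end the coupling, with probability at most $(1-p)^{n+1}\mathbb E\,\mathrm{err}(X_n)$. Summing over $n$ and using (1) proves the first inequality.

For the second, suppose the $a$-edge leads to $\bot$. Its list spans a ratio greater than $e^{\Delta/4}\ge e^{10\eta}$, so it contains a stray $v$. Since $\rho(x,a)/E(x)\le\kappa(x,a,v)$, the sum in $\mathrm{err}(x)$ is at most $s(x)$.

Finally, write

$$\frac{\hat E-E}{\hat E+E}=\sum_a\frac{\hat\rho(x,a)-\rho(x,a)}{\hat E+E}.$$

Labels with empty lists contribute zero. Labels whose largest listed rate is not stray contribute at most $2\eta$ in total. Any other label contributes at most $(\hat\rho+\rho)/(\hat\rho+E)=\kappa(x,a,\hat\rho)$. Thus $\mathrm{err}(x)\le4\eta+3s(x)$. ∎

**Theorem 7.** *Let $\mathcal M$ be the chain of a deterministic, $\Delta$-separated net of order at most $d$ with rates in $[1,\Lambda]$. Given $\varepsilon,\alpha\in(0,1)$, one can compute from independent traces a hypothesis that, with probability at least $1-\alpha$, satisfies*

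$$\mathrm{dist}_p(\mathcal M,\mathcal M_W)\le\varepsilon.$$

*The number of traces is at most*

$$\left(\frac{7|\Sigma|\ln\Lambda}{\Delta}\right)^{O(d)}\left(\frac{\ln(3/\alpha)}{\varepsilon p}\right)^{O(1)},$$

*with absolute constants in the exponents. The running time is polynomial in this bound and in the total length of the traces.*

**Proof.** Run *learnNet* with $\eta=\min(\Delta/40,\varepsilon p/8)$. Stop at the first announcement for which $9Qb/N\le\varepsilon p/2$. On the event of Lemma 5, Lemma 6 gives $\mathbb E\,\mathrm{err}(X)\le\varepsilon p$, and hence distance at most $\varepsilon$.

By Section 3.4, $\ell=O(\ln(QN/\alpha))$. Therefore

$$\frac{9Qb}{N}=O\!\left(\frac{QD^3\ln(QN/\alpha)}{\eta N^{1/5}}\right).$$

The stopping condition is met at some $N$ polynomial in $Q$, $1/\eta$ and $\ln(3/\alpha)$. The bound on $D$, the estimate $|V|\le2+\ln\Lambda/\eta$, and Section 3.4 complete the proof. ∎

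If the algorithm is never stopped, it also becomes correct on executions far longer than any it has seen.

**Theorem 8.** *Under the assumptions of Theorem 7, run learnNet forever with a fixed $\eta\le\Delta/40$. The table changes at most $Q$ times. With probability at least $1-\alpha$, the final hypothesis cannot reach $\bot$ and has exactly the same label sequences as $\mathcal M$. Along every such sequence, all rates satisfy $\rho\le\hat\rho\le e^{5\eta}\rho$.*

**Proof.** Assume the event of Lemma 5. The final table is announced for arbitrarily large $N$, and $b/N\to0$. Hence $\mathbb E\,s(X)=0$ for this table.

By (1), every $x\ne\bot$ reached on the labels of a firing sequence has $\Pr[X=x]>0$. Since $\kappa>0$, no rate is stray at such an $x$. Disabled labels therefore have empty lists. Enabled labels have nonempty lists within a factor $e^{5\eta}$ of the true rate, so their edges avoid $\bot$. The claim follows from Lemma 2 by induction on the length of the sequence. ∎

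We now turn to the confidence question of [20]. A sound hypothesis never underestimates a rate, so its errors cannot cancel. They appear as holding times that are longer than predicted. For a fresh trace, put $Z=0$ if $X=\bot$ or $\hat E(X)=0$. Otherwise put

$$Z=\mathbf 1[\text{the last step leads to }\bot]+2\bigl(1-2e^{-\hat E(X)\tau}\bigr).$$

**Theorem 9.** *Under the assumptions of Theorem 7, interrupt learnNet at any stage. Let $\bar Z$ be the average of $Z$ over $n$ fresh traces. With probability at least $1-2\alpha$,*

$$\mathrm{dist}_p(\mathcal M,\mathcal M_W)\le\frac1p\left(\bar Z+5\sqrt{\frac{\ln(1/\alpha)}{2n}}\right).$$

*On the event of Lemma 5, the hypothesis returned in Theorem 7 has $\mathbb EZ/p\le\varepsilon$.*

**Proof.** By Lemma 5, the table is sound with probability at least $1-\alpha$. Given $X=x$ with $\hat E>0$, we have $\mathbb E\,e^{-\hat E\tau}=E/(E+\hat E)$, including when $E=0$. Hence $\mathbb EZ=\mathbb E\,\mathrm{err}(X)$.

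Since $-2\le Z\le3$, Hoeffding's inequality and Lemma 6 give the bound. The last claim follows from $\mathbb E\,\mathrm{err}(X)\le\varepsilon p$, shown in the proof of Theorem 7. ∎

## 5. Examples and a Lower Bound

**Tandem Queueing Network.** The tandem network studied in [20] is a net of order 3, since a transition needs at most a job, a service phase and a free slot. If each transition has its own label, determinism and separation are automatic. For a given $p$, the bound of Theorem 7 is independent of the queue capacities, which may be infinite. For a longer line of such stations, it is polynomial in the number of stations.

**Perturbed Rates.** To *$\sigma$-perturb* a family of rates, for $0<\sigma\le1$, multiply each by $e^U$, where the variables $U$ are independent and uniform on $[0,\sigma]$.

A *network* consists of finite edge-labeled CTMCs, called modules, over subalphabets that cover $\Sigma$. A label is enabled when it is enabled in every module whose alphabet contains it. Those modules then move together, at the product of their local rates.

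**Corollary 10.** *Fix $d$. Consider either of the following targets, with nonzero rates in $[1,\Lambda]$ before perturbation:*

1. *a deterministic net of order at most $d$ with at most $n$ transitions, whose rates are $\sigma$-perturbed;*
2. *a network of modules with at most $n$ states each, where each label belongs to at most $d$ modules and the local rates are $\sigma$-perturbed.*

*With probability at least $1-2\alpha$ over the perturbation and the learning process, the target is learned to distance $\varepsilon$. The expected time is polynomial in $n,|\Sigma|,\ln\Lambda,1/\sigma,1/p,1/\varepsilon$ and $1/\alpha$.*

**Proof.** A network is a deterministic net of order at most $d$. It has one place per local state and one transition per synchronizing tuple of local edges, so $|T|\le|\Sigma|n^d$. In both cases the perturbed rates lie in $[1,(e\Lambda)^d]$.

For any two distinct transitions, some variable $U$ occurs in exactly one of their log-rates. Conditioned on the other variables, the log-rates are within $\Delta$ with probability at most $2\Delta/\sigma$. So separation fails with probability at most $\alpha$ whenever $\Delta\le\alpha\sigma/|T|^2$. Apply Theorem 7. ∎

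The remaining two results use a simple observation. Predict the $H$th label from the preceding ones by choosing the candidate label with the largest hypothesized rate. If $\mathrm{dist}_p\le\varepsilon$, then

$$\text{prediction error}\le\text{best possible error}+\frac{2\varepsilon}{(1-p)^H}.\tag{4}$$

To see this, let $P$ and $\hat P$ be the two laws of the first $H$ labels. After a prefix $w$, choosing $a$ in place of the best label $a^*$ loses $P(wa^*)-P(wa)$. This is at most $|P-\hat P|(wa^*)+|P-\hat P|(wa)$. Summing over $w$ gives (4).

**Circuit Evaluation.** Take a Boolean circuit with $n$ inputs and $s$ gates of fan-in two. Build a net in which a control token passes through $n+s+1$ stages.

- At stage $i\le n$, two transitions of rate 1, labeled $(i,0)$ and $(i,1)$, choose an input bit and store it in a place.
- Each gate has four transitions, one per row of its truth table. They read the two input values and store the output. All have the label *tick*, and their $4s$ rates are $e^{j/(4s)}$ for $1\le j\le4s$.
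- The last stage emits the output bit as a label, at rate 1.

This net is deterministic, has order 3, and is $1/(5s)$-separated. Take $p=1/(n+s+2)$. By Theorem 7 and (4), timed traces suffice to predict the circuit on uniform inputs in polynomial time. Untimed traces reveal only the size of the circuit and random input–output pairs. For a pseudorandom function [9], these do not permit efficient prediction.

**Lower Bound.** Separation cannot simply be dropped if noisy parity is hard. The parity automata of [12], given a constant exit rate, are deterministic nets of order 1.

To treat the dependence on $d$, we use the *noisy $k$-XOR conjecture* (see [1], and [14] for supporting evidence). A sample consists of a uniform $k$-subset of $\{1,\dots,n\}$ and a sign. The sign is the product of the corresponding entries of a uniform secret $\xi\in\{\pm1\}^n$, flipped with probability $1/4$. The conjecture says that, for fixed $k\ge3$ and $c>0$, no polynomial-time algorithm distinguishes $n^{k/2-c}$ such samples from samples with independent uniform signs, with constant advantage.

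**Theorem 11.** *Assume this conjecture. Fix an odd $d\ge5$ and $c>0$. Put $\Delta=2^{-d}$, $\Lambda=3$, $p=1/2$ and $\varepsilon=2^{-2d-3}$. No polynomial-time algorithm learns all deterministic, $\Delta$-separated nets of order at most $d$ with rates in $[1,\Lambda]$ to distance $\varepsilon$, with probability $3/4$, from $|\Sigma|^{(d-2)/2-c}$ traces. Here the output may be any edge-labeled CTMC whose rates and successors are computable in polynomial time.*

**Proof.** Let $h=d-1$, which is even. For $z\in\{\pm1\}^h$ define

$$\chi_j(z)=\prod_{l\ne j}z_l,\qquad\omega_j=\frac{2^{j-1}}{2^h-1},\qquad f(z)=\sum_{j=1}^h\omega_j\chi_j(z).$$

Because $h$ is even, $z_j=\chi_j\prod_l\chi_l$. So $z\mapsto(\chi_j(z))_j$ is a bijection, and the values of $f$ are distinct odd multiples of $1/(2^h-1)$ in $[-1,1]$.

The net has a control token and one token for each index $i\le n$. At stage $j\le h$, a transition with label $(j,i)$ and rate 1 consumes the token of index $i$, advances the control token, and marks a place $(j,\xi_i)$. At the last stage there is a transition for each $z\in\{\pm1\}^h$ and $y\in\{\pm1\}$. It has label $y$ and rate $2+yf(z)$, and consumes the control token and the tokens in the places $(j,z_j)$.

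This net is deterministic, has order $d$, and has $hn+2$ labels. Distinct transitions with the same label have log-rates at least $2/(3(2^h-1))>\Delta$ apart.

An execution chooses $h$ distinct uniform indices and then emits a sign of mean $f(z)/2$, where $z$ lists the secret entries at those indices. Its holding times are independent of the labels and have known distributions.

One sample of noisy $(h-1)$-XOR simulates such an execution. Order its indices randomly, choose $j$ with probability $\omega_j$, insert a uniform unused index at position $j$, and keep the sign. The resulting tuple is uniform and independent of $j$. Given the tuple, the sign has mean $\sum_j\omega_j\chi_j(z)/2=f(z)/2$, as required.

The best predictor of the sign succeeds with probability at least $1/2+2^{-h-2}$. By (4) with $H=h+1$, a successful learner yields a predictor with success probability at least $1/2+2^{-h-3}$. When the signs are uniform, every predictor succeeds on a fresh sample with probability $1/2$. A constant number of further samples therefore distinguishes the two cases. In total this uses $O(n^{(d-2)/2-c})+O(1)$ samples, contradicting the conjecture for $k=d-2$. ∎

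## 6. Conclusion and Future Work

For deterministic nets of bounded order with separated rates, the size of the state space is no obstacle to learning from sample executions. Holding times identify the hidden transitions, and the counts of those transitions determine the hidden state. Because the hypothesis never underestimates a rate while it tracks the marking, its error can also be bounded from data at any stage.

The polynomial bounds are large, and the algorithm has not been implemented. Its output is a succinct CTMC that can be simulated and evaluated, but it does not recover the original places. The results do not cover silent transitions, general marking-dependent rates, or zero tests on unbounded places. Two further questions remain open. Can perturbed rates make nondeterministic nets learnable? And can they remove the bound on the order for nets in which every place holds at most one token?
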